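# Worst-case guarantees for the Rank-one Residue Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of a nonnegative matrix of rank $r$ the Rank-one Residue Iteration (RRI) can be guaranteed to capture with $r$ terms. Under a connectivity assumption, every nonzero stationary point captures a fraction $1/r$ of the squared Frobenius norm, and this is sharp. We then randomize the substitution that RRI uses to repair zero components. Starting from zero factors, it captures an expected fraction of order $r^{-1/3}$, with the complexity of one sweep. Matrices built from generalized quadrangles show that this order is *optimal*, even for global minimizers. If the truncated SVD is only assumed to capture half of the squared norm, the optimal order becomes $r^{-1/2}$, and the same algorithm attains it.

## 1. Introduction

Many data sets are well described by a few basis vectors. When the data form a nonnegative $m\times n$ matrix $A$, one often wants the basis vectors and their coefficients to be nonnegative too. This leads to the Nonnegative Matrix Factorization (NMF)
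$$A\approx UV^T=\sum_{t=1}^r u_tv_t^T,\qquad u_t\in\mathbb R^m_+,\quad v_t\in\mathbb R^n_+ .$$

Ho, Van Dooren and Blondel [9] studied a descent method for this problem, the Rank-one Residue Iteration, which was found independently in [3] under the name HALS. It fits each term in turn to the residue left by the others. When a term vanishes, they restart it from the positive part of a row of the residue. Their analysis concerns stationarity, and it bounds the final error from below by that of the Singular Value Decomposition (SVD). We ask for a bound from above. *Suppose that $A$ has rank $r$, so that the SVD error is zero. What do the stationary points and the restarts guarantee, and could any other method guarantee more?*

For $r\le2$, such a matrix has an exact nonnegative factorization with $r$ terms [4]. For general $r$, deciding whether it has one is NP-hard [16], and for arbitrary data the approximation problem is NP-hard already for $r=2$ [15]. Large gaps between rank and nonnegative rank are known for exact factorizations [7] and for entrywise approximations [11], and [6] gives lower bounds on the number of terms needed for a given Frobenius error. The algorithmic guarantees in [1] and [12] assume that an accurate nonnegative factorization exists or that the data have a special geometry. Without such assumptions, the dominant singular vectors capture a fraction $1/r$ of $\|A\|_F^2$. We know of no earlier determination of the worst-case fraction. We show that it has order $r^{-1/3}$, and that a random version of the restart in [9] achieves this order.

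Throughout, inequalities between matrices are elementwise, $[M]_+$ is the nonnegative part of $M$, and $\circ$ is the Hadamard product. We write $M_{i:}$ and $M_{:j}$ for rows and columns, $J$ for a matrix of ones, and $\mathbf E$ for expectation. The singular values of $A\neq0$ are $\sigma_1\ge\sigma_2\ge\cdots$, their sum is $\|A\|_*$, and $A_r$ is the rank-$r$ truncated SVD. The *stable rank* of $A$ is
$$s=\|A\|_F^2/\sigma_1^2 .$$

Section 2 deals with arbitrary stationary points. In Section 3 we describe and analyze the randomized substitutions, and in Section 4 we prove that their guarantee is optimal up to a constant. Section 5 treats noisy data, and a short conclusion follows.

## 2. Stationary points

We state the NMF problem in terms of what it captures.

**Problem 1 (NMF).** *Given a nonzero $A\in\mathbb R_+^{m\times n}$ and an integer $r\geq1$, maximize the captured fraction*
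$$\eta(U,V)=1-\frac{\|A-UV^T\|_F^2}{\|A\|_F^2}$$
*over $U\in\mathbb R_+^{m\times r}$ and $V\in\mathbb R_+^{n\times r}$.*

The best multiple of a nonzero matrix $X\ge 0$ is $\alpha X$ with $\alpha=\langle A,X\rangle/\|X\|_F^2$, and
$$\|A\|_F^2-\|A-\alpha X\|_F^2=\frac{\langle A,X\rangle^2}{\|X\|_F^2}.\tag{1}$$

A feasible pair with product $X=UV^T$ is *stationary* if
$$(X-A)V\ge0,\qquad (X-A)^TU\ge0,\tag{2}$$
and these two matrices vanish on the supports of $U$ and $V$, respectively. As noted in [9, Section 3], this gives $\langle X-A,X\rangle=0$, and hence $\eta=\|X\|_F^2/\|A\|_F^2\le1$.

In the spectral norm, the comparison between $X$ and $A$ goes the other way. Call $A$ *connected* if the bipartite graph that joins row $i$ to column $j$ when $A_{ij}>0$ is connected.

**Theorem 2.1.** *Let $A$ be connected and let $(U,V)$ be a stationary point with $UV^T\ne0$. Then $\|UV^T\|_2\ge\|A\|_2$, and therefore $\eta(U,V)\ge1/s$.*

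*Proof.* Put $X=UV^T$ and $\theta=\|X\|_2$. By the Perron–Frobenius theorem, there are nonnegative unit vectors $x,y$ with $Xy=\theta x$ and $X^Tx=\theta y$. Thus $x$ is a nonnegative combination of the columns of $U$, and $y$ of the columns of $V$. From (2) we get
$$Ay\le\theta x,\qquad A^Tx\le\theta y .$$
Since $A$ is connected, it has positive dominant singular vectors $x_A,y_A$. Multiplying the two inequalities by $x_A^T$ and $y_A^T$ and adding gives
$$\sigma_1\,(x_A^Tx+y_A^Ty)\le\theta\,(x_A^Tx+y_A^Ty).$$
The common factor is positive, so $\sigma_1\le\theta\le\|X\|_F$. ∎

For a connected matrix of rank $r$, every nonzero stationary point thus captures at least $1/r$. Stationarity gives nothing more. The dominant rank-one approximation, split into $r$ equal terms, is stationary, has no zero component, and captures exactly $1/s$. For $A=I_r+\epsilon J$, this tends to $1/r$ as $\epsilon\to0$.

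## 3. Randomized substitutions

### 3.1 The algorithm

Let $R_t=A-\sum_{k\ne t}u_kv_k^T$ be the residue of the term $t$. For fixed $v_t\ne0$, the RRI update of $u_t$ and its effect are
$$u_t=\frac{[R_tv_t]_+}{\|v_t\|_2^2},\qquad \|R_t\|_F^2-\|R_t-u_tv_t^T\|_F^2=\frac{\|[R_tv_t]_+\|_2^2}{\|v_t\|_2^2}.\tag{3}$$

The substitution of [9, Section 5] replaces a zero term by $u_t=e_i$ and $v_t=[R_t^Te_i]_+$, where $i$ maximizes $\|[R_t^Te_i]_+\|_2$. This choice of $i$ can be very poor. Take
$$A=\operatorname{diag}(I_r,\ N^{-3/4}J),$$
with $J$ of order $N>1$, and start from zero factors. The rule selects the first $r$ rows and stops at the stationary point $\operatorname{diag}(I_r,0)$. This point captures $r/(r+\sqrt N)$, although a single term would capture all the rest.

We therefore draw $i$ at random and follow each substitution by one update (3). Sampling rows by their squared norms is due to Frieze, Kannan and Vempala [8], and sampling them from a residual to Deshpande, Rademacher, Vempala and Wang [5]. Their analyses concern unconstrained approximation and use coefficients of both signs.

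> **Algorithm 1 (Randomized substitutions)**
>
> 1. Set $U=0$ and $V=0$.
> 2. For $t=1$ to $r$, let $R_t=A-\sum_{k<t}u_kv_k^T$. If $[R_t]_+\ne0$:
>    - draw $i$ with probability $\|[R_t^Te_i]_+\|_2^2\,/\,\|[R_t]_+\|_F^2$;
>    - $v_t\leftarrow[R_t^Te_i]_+$;
>    - $u_t\leftarrow[R_tv_t]_+/\|v_t\|_2^2$.
> 3. $U\leftarrow\alpha U$, where $\alpha=\langle A,UV^T\rangle/\|UV^T\|_F^2$.

The first term is nonzero, so $\alpha$ is well defined. The *two-sided* algorithm runs Algorithm 1 on $A$ and on $A^T$ and keeps the better result. It takes $O(mnr)$ operations, like one sweep of RRI. Any number of RRI sweeps may follow, since they cannot decrease $\eta$.

### 3.2 A descent estimate

The next lemma reduces the analysis to the choice of one test matrix $W$. The algorithm never computes this matrix.

**Lemma 3.1.** *For every nonnegative $m\times m$ matrix $W$ with $\|W\|_2\le1$, the output of Algorithm 1 satisfies*
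$$8\,\mathbf E\,\eta\ \ge\ \frac{\langle W,AA^T\rangle}{\|A\|_F^2}-\frac{\|W\|_F^2}{16\,r}.$$

*Proof.* Let $X_t=\sum_{k\le t}u_kv_k^T$, taken before the final scaling, so that $R_t=A-X_{t-1}$. Just after step $k$,
$$(A-X_k)v_k=R_kv_k-[R_kv_k]_+\le0 .$$
Later steps only subtract nonnegative matrices from the residue. Hence $(A-X_t)v_k\le0$ for all $k\le t$, and so
$$AX_t^T\le X_tX_t^T.\tag{4}$$

Fix $t$ and write $X=X_{t-1}$, $R=R_t$ and $Z_t=\big[R\,[R]_+^T\big]_+$. We have $[R]_+\le A\le[R]_++X$. Together with (4) and its transpose, this gives
$$AA^T\le A[R]_+^T+AX^T=R[R]_+^T+X[R]_+^T+AX^T\le Z_t+2XX^T.\tag{5}$$

Let $\delta_t$ be the decrease of the squared error at step $t$. If row $i$ is drawn, then $[Rv_t]_+$ is column $i$ of $Z_t$. By (3), the expectation of $\delta_t$ given the earlier draws is $\|Z_t\|_F^2/\|[R]_+\|_F^2$. Thus
$$\mathbf E\,\delta_t\ge \mathbf E\,\|Z_t\|_F^2\,/\,\|A\|_F^2.\tag{6}$$
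Outcomes with $[R]_+=0$ contribute zero to both sides.

Now take the inner product of (5) with $W$. Since $\|W\|_2\le1$ and $0\le X\le X_r$, we have $\langle W,XX^T\rangle\le\|X_r\|_F^2$. Also,
$$\langle W,Z_t\rangle\le\frac{\|A\|_F^2}{16r}\|W\|_F^2+\frac{4r}{\|A\|_F^2}\|Z_t\|_F^2 .$$
Put $\Delta=\sum_t\delta_t$ and $\xi=\|X_r\|_F^2$. Taking expectations, using (6) and averaging over $t$, we obtain
$$\langle W,AA^T\rangle-\frac{\|A\|_F^2}{16r}\|W\|_F^2\le\mathbf E\,(4\Delta+2\xi).$$

Finally, $\Delta=2\langle A,X_r\rangle-\xi$. By (1), the scaled output satisfies
$$\eta\,\|A\|_F^2=\frac{(\Delta+\xi)^2}{4\xi}\ge\frac{4\Delta+2\xi}{8},$$
which proves the lemma. ∎

The simplest choice is $W=AA^T/\|AA^T\|_F$. It gives, for every $A$,
$$8\,\mathbf E\,\eta\ge\frac{\|AA^T\|_F}{\|A\|_F^2}-\frac1{16r}.\tag{7}$$

### 3.3 Low-rank matrices

For a matrix of rank $r$, (7) yields the order $r^{-1/2}$. To do better, we use the nonnegativity of $A$ to show that a third moment of its entries is large. This moment is the inner product of two tensors, one built from the rows and one from the columns, so one of the two must be large. Hadamard products of spectral parts are used in a similar spirit in the Krein conditions for strongly regular graphs [2] and in the discrepancy bounds of [14].

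**Lemma 3.2.** *Let $A\ge0$ satisfy $\|A\|_F^2=r$ and $\|A\|_*\le r$. For at least one of the matrices $B=AA^T$ and $B=A^TA$, there is a nonnegative matrix $W$ such that*
$$\|W\|_2\le1,\qquad\|W\|_F^2\le\langle W,B\rangle,\qquad\langle W,B\rangle\ge\frac{9r}{32\,\sigma_1}.$$

*Proof.* We may delete the zero rows and columns of $A$ and pad $W$ with zeros afterwards. Let $A=P\Sigma Q^T$ be a compact SVD, and put
$$\tilde\Sigma=[\Sigma-\tfrac14I]_+,\qquad\tilde A=P\tilde\Sigma Q^T .$$
Then $\tilde\Sigma\le\Sigma$, and $\tilde\Sigma\le\Sigma^2$ because $(\sigma-\frac12)^2\ge0$. Moreover,
$$\langle A,\tilde A\rangle\ge\|A\|_F^2-\tfrac14\|A\|_*\ge\tfrac34r .$$

Let $x_i,\tilde x_i,y_j,\tilde y_j$ be the rows of $P\Sigma^{1/2},P\tilde\Sigma^{1/2},Q\Sigma^{1/2},Q\tilde\Sigma^{1/2}$, respectively. Define positive vectors $a$ and $b$ by
$$a_i^2=\|x_i\|_2^2+\|A_{i:}\|_2^2,\qquad b_j^2=\|y_j\|_2^2+\|A_{:j}\|_2^2 .$$
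Then $\|a\|_2^2=\|b\|_2^2=\|A\|_*+\|A\|_F^2\le2r$. Consider the tensors
$$T_1=\sum_i\frac{x_i\otimes\tilde x_i\otimes\tilde x_i}{a_i},\qquad T_2=\sum_j\frac{y_j\otimes\tilde y_j\otimes\tilde y_j}{b_j}.$$
The Cauchy–Schwarz inequality with the nonnegative weights $A_{ij}$ gives
$$\langle T_1,T_2\rangle=\sum_{i,j}\frac{A_{ij}\tilde A_{ij}^2}{a_ib_j}\ge\frac{\langle A,\tilde A\rangle^2}{a^TAb}\ge\frac{(3r/4)^2}{2r\sigma_1}=\frac{9r}{32\,\sigma_1}.$$
After transposing $A$ if necessary, we may therefore assume that
$$\|T_1\|_F^2\ge\frac{9r}{32\,\sigma_1}.\tag{8}$$

Set $B=AA^T$, $K=P\Sigma P^T$ and $L=P\tilde\Sigma P^T$, and define
$$D_{ik}=\frac{K_{ik}}{a_ia_k},\qquad W_{ik}=|D_{ik}L_{ik}| .$$
The matrices $D$, $L$ and $B-L$ are positive semidefinite. By the Schur product theorem, so are $D\circ L$ and $D\circ D\circ L$. These two matrices thus have nonnegative inner products with $B-L$. They are also elementwise at most $W$, since $K_{ii}\le a_i^2$ implies $|D_{ik}|\le1$. As $B\ge0$, it follows that
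$$\|T_1\|_F^2=\langle D\circ L,L\rangle\le\langle D\circ L,B\rangle\le\langle W,B\rangle$$
and
$$\|W\|_F^2=\langle D\circ D\circ L,L\rangle\le\langle D\circ D\circ L,B\rangle\le\langle W,B\rangle .$$
With (8), this proves the last two claims.

For the first claim, note that $\|L_{i:}\|_2\le\|K_{i:}\|_2=\|A_{i:}\|_2\le a_i$. Hence
$$(Wa)_i=\frac1{a_i}\sum_k|K_{ik}L_{ik}|\le a_i .$$
A nonnegative matrix with $Wa\le a$ for some $a>0$ has spectral radius at most one. Since $W$ is symmetric, $\|W\|_2\le1$. ∎

We can now state the main guarantee.

**Theorem 3.1.** *Let $A\ge0$ be nonzero and have rank at most $r$ or, more generally, satisfy $\|A\|_*\le\sqrt r\,\|A\|_F$. Then the output of the two-sided algorithm satisfies*
$$\mathbf E\,\eta\ \ge\ \max\left\{\frac1{9s},\ \frac1{32}\sqrt{\frac sr}\right\}\ \ge\ \frac1{21}\,r^{-1/3}.$$

*Proof.* From $\|A\|_F^2\le\sigma_1\|A\|_*$ we get $s\le r$. Since $\|AA^T\|_F\ge\sigma_1^2$, inequality (7) gives $8\,\mathbf E\,\eta\ge15/(16s)$. Thus $\mathbf E\,\eta\ge1/(9s)$.

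Scaling $A$ does not change the distribution of $\eta$, so assume $\|A\|_F^2=r$. Then $\|A\|_*\le r$ and $\sigma_1=\sqrt{r/s}$. Apply Lemma 3.1 with the matrix $W$ of Lemma 3.2, to the corresponding run on $A$ or $A^T$. This gives
$$8\,\mathbf E\,\eta\ge\frac{15}{16}\cdot\frac{\langle W,B\rangle}{r}\ge\frac{135}{512}\sqrt{\frac sr}\ge\frac14\sqrt{\frac sr}.$$
The last inequality of the theorem follows from $\max\{x,y\}\ge x^{1/3}y^{2/3}$ and $9\cdot32^2<21^3$. ∎

**Remark 1**: One can instead try every row at each step and keep the one with the largest decrease (3). This decrease is at least the average used in (6). The bound of Theorem 3.1 then holds deterministically, at a cost of $O(mnr(m+n))$ operations.

**Remark 2**: One can also draw $v_t$ among the rows of $A$ itself, with probabilities proportional to their squared norms. With $Z_t=[R_tA^T]_+$, we have $AA^T=R_tA^T+XA^T\le Z_t+XX^T$, and the rest of the proof is unchanged. The order $r^{-1/3}$ is thus reached with one factor made of rows or columns of the data.

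## 4. Limits of nonnegative approximation

We now show that no method, whatever its cost, can improve Theorem 3.1 by more than a constant factor.

### 4.1 An upper bound

The following lemma rests on the inequality that Fawzi and Parrilo [6] use to bound the nonnegative rank by a nonnegative nuclear norm.

**Lemma 4.1.** *Suppose that a matrix $H$ and a number $\lambda\ge0$ satisfy*
$$u^TAv\le u^THv+\lambda\|u\|_2\|v\|_2\qquad\text{for all }u,v\ge0.\tag{9}$$
*Then every feasible pair of Problem 1 has*
$$\eta(U,V)\le\frac{(\|H\|_F+\lambda\sqrt r)^2}{\|A\|_F^2}.$$

*Proof.* We may assume $X=UV^T\ne0$. The terms $u_tv_t^T$ have nonnegative inner products with each other, so $\sum_t\|u_t\|_2^2\|v_t\|_2^2\le\|X\|_F^2$. Hence $\sum_t\|u_t\|_2\|v_t\|_2\le\sqrt r\,\|X\|_F$. Summing (9) over the terms gives
$$\langle A,X\rangle\le(\|H\|_F+\lambda\sqrt r)\|X\|_F,$$
and the result follows from (1). ∎

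### 4.2 Generalized quadrangles

We use the following classical facts [2, Chapter 9], [13]. For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph has $N$ vertices and is regular of degree $d$, where
$$N=(q+1)(q^3+1),\qquad d=q(q^2+1).$$
Two distinct vertices have $q-1$ common neighbors if they are adjacent, and $q^2+1$ otherwise. The adjacency matrix $G$ has the simple eigenvalue $d$ and the eigenvalue $-(q^2+1)$ with multiplicity $q^3-q^2+q$. All its other eigenvalues equal $q-1$. Note that
$$q\le N/d\le2q,\qquad Nd\ge q^7.\tag{10}$$

The matrix $G-(q-1)I$ has low rank, and its only negative entries are on the diagonal. We avoid them by taking an off-diagonal block. Split the vertices into two sets so that at least half of the edges cross, as a random split does on average. Let $C$ be the block of $G$ with rows in the first set and columns in the second.

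**Lemma 4.2.** *The binary matrix $C$ satisfies*
$$\operatorname{rank}(C)\le q^3-1,\qquad\|C\|_2\le d,\qquad\|C\|_F^2\ge Nd/4 .$$
*It also satisfies (9) with $H=\frac3qJ$ and $\lambda=\frac32q^{3/2}$.*

*Proof.* The matrix $C$ is a submatrix of $G-(q-1)I$, whose rank is $q^3-q^2+q+1\le q^3-1$. The two norm bounds are immediate.

Extend $u,v\ge0$ by zeros to vectors of $\mathbb R^N$ with disjoint supports, so that $u^TCv=u^TGv$. Put $G_0=G-\frac dNJ$. The largest eigenvalue of $G_0$ is $q-1$. We distinguish two cases.

First suppose that $\|u\|_1\le q\|u\|_2$. The counts of common neighbors give the elementwise bound
$$G_0^2=G^2-\frac{d^2}NJ\le dI+\Big(q^2+1-\frac{d^2}N\Big)J\le dI+qJ,$$
where the last step uses
$$q^2+1-\frac{d^2}{N}=\frac{(q^2+1)(q^3-q^2+q+1)}{N}\le\frac{q^5+q^3}{N}\le q .$$
Since $u\ge0$, we get $\|G_0u\|_2^2\le(d+q^3)\|u\|_2^2\le\frac94q^3\|u\|_2^2$. Therefore
$$u^TGv\le\tfrac1q\|u\|_1\|v\|_1+\tfrac32q^{3/2}\|u\|_2\|v\|_2 .$$
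The same holds if $\|v\|_1\le q\|v\|_2$.

In the remaining case, scale the vectors so that $\|u\|_1=\|v\|_1=1$. Then $w=u+v$ has $\|w\|_2^2\le2/q^2$, and
$$2u^TGv\le w^TGw=\frac{4d}N+w^TG_0w\le\frac4q+\frac{2(q-1)}{q^2}\le\frac6q .$$
Thus (9) holds in both cases. ∎

Direct sums of this matrix match Theorem 3.1 for every value of the stable rank.

**Theorem 4.1.** *For every integer $r\geq 1$ and every real $s\in[1,r]$, there is a nonnegative matrix of rank at most $r$ and stable rank $s$ for which every feasible pair has*
$$\eta(U,V)\le410\,\max\left\{\frac1s,\ \sqrt{\frac sr}\right\}.$$
*For $s=r^{1/3}$, this bound is $410\,r^{-1/3}$.*

*Proof.* Denote the maximum by $\varphi$, so that $\varphi\ge r^{-1/3}$. If $410\,\varphi\ge1$, any nonnegative diagonal matrix of order $r$ and stable rank $s$ will do. Otherwise $s>1$, and we let $q$ be the power of two with
$$\frac1{2\sqrt8\,\varphi}<q\le\frac1{\sqrt8\,\varphi}.$$
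Then $q\ge2$, $q^3\le r$ and $8sq^2\le r$. The integer $h=\lfloor r/q^3\rfloor$ satisfies $h\ge r/(2q^3)$, and hence $hq/4\ge s$. Take
$$A=\operatorname{diag}(\beta,C,\dots,C),\qquad\beta=\sqrt{\frac{h\|C\|_F^2}{s-1}},$$
with $h$ copies of $C$.

The rank of $A$ is at most $1+h(q^3-1)\le r$. By (10), $\|C\|_F^2\ge qd^2/4$, so $\beta\ge d\ge\|C\|_2$. Thus $\sigma_1=\beta$ and $\|A\|_F^2=s\beta^2$, and the stable rank is $s$.

Apply Lemma 4.2 to each copy of $C$, and then the Cauchy–Schwarz inequality across the blocks. This shows that $A$ satisfies (9) with
$$H=\operatorname{diag}\big(\beta,\tfrac3qJ,\dots,\tfrac3qJ\big),\qquad\lambda=\tfrac32q^{3/2}.$$
Each block $J$ has at most $N^2/4$ entries, and $\|A\|_F^2\ge hNd/4$. Lemma 4.1 and (10) now give
$$\eta\le\frac{2\|H\|_F^2+2\lambda^2r}{\|A\|_F^2}\le\frac2s+\frac{18N}{dq^2}+\frac{18q^3r}{hNd}\le\frac2s+\frac{72}q .$$
This is at most $(2+144\sqrt8)\,\varphi<410\,\varphi$. ∎

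In particular, there are matrices whose rank-$r$ SVD error is zero while the relative error of their best NMF tends to one as $r\to\infty$.

## 5. Noisy data

Measured data usually have full rank, and the tail of their spectrum may violate the assumption of Theorem 3.1. We now assume only that the truncated SVD captures half of the squared norm. The exponent changes, but the algorithm remains optimal in order.

**Theorem 5.1.** *If $A\geq 0$ is nonzero and $\|A_r\|_F^2\ge\frac12\|A\|_F^2$, then the output of Algorithm 1 satisfies*
$$\mathbf E\,\eta\ge\tfrac1{19}\,r^{-1/2}.$$
*For every $r$, there is such a matrix for which every feasible pair has $\eta(U,V)\le128\,r^{-1/2}$.*

*Proof.* By the Cauchy–Schwarz inequality, $\|AA^T\|_F\ge\|A_r\|_F^2/\sqrt r$. Hence (7) gives $8\,\mathbf E\,\eta\ge\frac7{16}r^{-1/2}$, which proves the first claim.

For the second claim, we may assume $r>128^2$. By Bertrand's postulate, there is an odd prime $q$ with $\sqrt r/2<q\le\sqrt r$. Fix a nonsquare $\nu\in\mathbb F_q$ and put $\omega=e^{2\pi\mathrm i/q}$. The Gauss sums $g(z)=\sum_{w\in\mathbb F_q}\omega^{zw^2}$ satisfy [10, Chapter 6]
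$$g(0)=q,\qquad |g(z)|=\sqrt q\quad\text{and}\quad g(\nu z)=-g(z)\quad\text{for }z\ne0 .$$

Index rows and columns by the $q^3$ symmetric $2\times2$ matrices over $\mathbb F_q$. For $c\in\{1,\nu\}$, define
$$A^{(c)}_{YZ}=\#\{w\in\mathbb F_q^2:\ Z-Y=c\,ww^T\},$$
and take $A=A^{(1)}$.

The characters $Z\mapsto\omega^{\operatorname{tr}(SZ)}$, with $S$ symmetric, form an orthogonal basis of eigenvectors of both matrices. Each $S$ is congruent to a diagonal matrix $\operatorname{diag}(z_1,z_2)$, and the corresponding eigenvalue of $A^{(c)}$ is
$$\sum_{w\in\mathbb F_q^2}\omega^{c\,w^TSw}=g(cz_1)\,g(cz_2).$$
There are $1$, $q^2-1$ and $q^3-q^2$ matrices $S$ of rank $0$, $1$ and $2$. They give singular values of $A$ equal to $q^2$, $q^{3/2}$ and $q$, respectively. Since $r\ge q^2$,
$$\|A_r\|_F^2\ge q^5\ge\|A-A_r\|_F^2,$$
so $A$ satisfies the assumption.

In the sum $A+A^{(\nu)}$, the eigenvalues for $S$ of rank one cancel. The eigenvalue for $S=0$ is $2q^2$, and all the others have modulus $2q$. Hence
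$$\big\|A+A^{(\nu)}-\tfrac2qJ\big\|_2=2q .$$
Because $A^{(\nu)}\ge0$, the matrix $A$ satisfies (9) with $H=\frac2qJ$ and $\lambda=2q$. Lemma 4.1 then yields
$$\eta\le\frac{(2q^2+2q\sqrt r)^2}{q^5}\le\frac{16r}{q^3}\le\frac{128}{\sqrt r}.\qquad∎$$

The following table collects the worst-case captured fractions. The column for stationary points refers to connected matrices.

| Data | Nonzero stationary point | Two-sided algorithm (in expectation) | Global minimizer |
|---|---|---|---|
| rank $\le r$ | $1/r$ | $\Theta(r^{-1/3})$ | $\Theta(r^{-1/3})$ |
| rank $\le r$, stable rank $s$ | $1/s$ | $\Theta(1/s+\sqrt{s/r})$ | $\Theta(1/s+\sqrt{s/r})$ |
| SVD captures at least half | $1/(2r)$ | $\Theta(r^{-1/2})$ | $\Theta(r^{-1/2})$ |

## 6. Conclusion

We have determined, up to constant factors, how much of a nonnegative matrix of rank $r$ can always be captured by $r$ nonnegative terms. The answer is a fraction of order $r^{-1/3}$. The substitution that repairs zero components in RRI achieves it once the row is drawn at random and the transposed matrix is tried as well.

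These are worst-case statements: on a given matrix, the algorithm need not come close to the global minimizer. The constants have not been optimized and are far apart. We also leave open the exponent when the truncated SVD captures a fixed fraction strictly between $1/2$ and $1$. By Theorems 4.1 and 5.1, the worst case then lies between the orders $r^{-1/2}$ and $r^{-1/3}$.
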